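# OPTIMAL RECOVERY OF CONSENSUS CLUSTERS IN MULTI-MODAL GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how accurately one can recover the consensus clusters of $\ell$ graphs on a common vertex set, that is, the non-empty intersections of their optimal clusters. The answer is the value $\tau$ of an explicit linear program. It counts how many vertices can be exchanged between consensus clusters while every modality stays within the tolerance set by its spectral gap. Given lower bounds on these gaps, a deterministic polynomial-time algorithm has error at most $600\tau$. The algorithm is not told the number of consensus clusters, and it needs no condition on the cluster sizes, the degrees, or the size of the gaps. On regular graphs, for every configuration of sufficiently large clusters, no algorithm can guarantee error below $\tau/3200$. The upper bound can be smaller than the one stated by Anonymous (2027) by a factor exponential in $\ell$, and the lower bound shows that their statement needs a correction.

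## 1 INTRODUCTION

Graph clustering divides the vertices of a graph into groups with few edges between them. When the same objects are observed in several modalities, each modality supplies its own graph, and these graphs may have different clusters. Anonymous (2027) proposes to recover the non-empty intersections of the optimal clusters of the individual graphs, and analyzes $k$-means on the concatenated spectral embeddings.

Suppose that the $i$-th of $\ell$ graphs on $n$ vertices has $k_i$ almost balanced clusters, and that its gap $\Upsilon_i$ (Section 3) exceeds a large constant. Suppose also that each of the $k$ consensus clusters has $\Omega(n/k)$ vertices. The main theorem of that paper bounds the error by

$$O\left(\frac{k}{\max_j k_j}\cdot\frac{\sum_i k_i/\Upsilon_i}{\sum_i k_i}\right)\cdot n. \tag{1}$$

The first factor can be exponential in $\ell$. The second is an average that ignores which modality distinguishes which clusters. Yet a distinction drawn by only one modality can be no more reliable than that modality, while one drawn by many should be as reliable as the best of them. What is the smallest error that can be guaranteed for a given configuration of clusters, and can an efficient algorithm attain it without knowing the configuration?

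We answer both questions through a quantity $\tau$ that we call the *ambiguity* of the configuration. Theorem 2 gives an algorithm with error $O(\tau)$ on arbitrary weighted graphs, with none of the assumptions behind (1). Theorem 3 gives a matching lower bound on regular graphs, for each configuration separately. In place of $k$, the algorithm reads a lower bound on each $\Upsilon_i$. Section 5.2 computes such bounds under the hypotheses of (1), at a loss that is constant if every modality has $O(1)$ clusters or a constant $(k_i+1)$-th eigenvalue, and is always $O(\log n)$.

## 2 RELATED WORK

The closest work, besides Anonymous (2027), is that of Gao et al. (2026), who recover the same joint partition from estimated per-view clusterings. For two views and a bounded number of balanced clusters, their error is at most the sum of the per-view errors. On regular graphs with almost balanced clusters, the corresponding bound $O(\sum_i 1/\Upsilon_i)\,n$ follows for every $\ell$ by applying Macgregor & Sun (2022) to each graph and intersecting the outputs. Our bound is never of larger order and can be arbitrarily smaller. Guarantees for multilayer block models (Paul & Chen, 2020; Chen et al., 2022; Cohen-Addad et al., 2024) rely on random edges, whereas our graphs are arbitrary.

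Our work also builds on the theory of well-clustered graphs (Peng et al., 2017; Macgregor & Sun, 2022), in particular on the operator-norm viewpoint of Sinop (2016), who handles one graph with clusters of arbitrary sizes. Doubly stochastic relaxations of partitions are standard (Peng & Wei, 2007), and Meilă (2018) uses convex relaxations to bound the distance between all good clusterings. Our game adapts the idea of maximal lotteries (Fishburn, 1984) and of popular mixed matchings and partitions (Kavitha et al., 2011; Brandt & Bullinger, 2022). The final rounding is the two-radius greedy method of Charikar et al. (2001).

## 3 PRELIMINARIES

For $i\in[\ell]$, let $G^{(i)}=(V,w_i)$ be an undirected weighted graph with $|V|=n$ and positive degrees $d_i(u)$. Write $\mathrm{vol}_i(S)=\sum_{u\in S}d_i(u)$ and $\Phi_i(S)=w_i(S,V\setminus S)/\mathrm{vol}_i(S)$. For $2\le k_i<n$, let $\rho_i$ be the minimum of $\max_{S}\Phi_i(S)$ over partitions of $V$ into $k_i$ non-empty sets. Dividing by $\min\{\mathrm{vol}_i(S),\mathrm{vol}_i(V\setminus S)\}$ instead gives every partition the same value, since the cut of one part is at most the sum of the cuts of the others.

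Let $\lambda^{(i)}$ be the $(k_i+1)$-th smallest eigenvalue of the normalized Laplacian of $G^{(i)}$. The *gap* is $\Upsilon_i=\lambda^{(i)}/\rho_i$, which we take to be positive and finite. For $f:V\to\mathbb R$, put

$$\|f\|_i^2=\sum_u d_i(u)f(u)^2,\qquad \mathcal D_i(f)=\frac12\sum_{u,v}w_i(u,v)\big(f(u)-f(v)\big)^2 .$$

The random-walk Laplacian of $G^{(i)}$ is self-adjoint for this norm, has quadratic form $\mathcal D_i$, and has the same eigenvalues as the normalized Laplacian.

Fix any partition $\mathcal S^{(i)}$ attaining $\rho_i$. The *consensus partition* $\mathcal C=\{C_1,\dots,C_k\}$ is the common refinement of $\mathcal S^{(1)},\dots,\mathcal S^{(\ell)}$, and $C(u)$ is the cluster containing $u$. We represent the master graph of Anonymous (2027) by the matrix $H$ with $H(u,v)=1/|C(u)|$ if $v\in C(u)$, and $H(u,v)=0$ otherwise.

The error of a partition $\mathcal R$ is $\mathrm{dist}(\mathcal R,\mathcal C)=\min\sum_s|R_s\triangle C_s|$, where the minimum is over all matchings of the parts after padding both partitions with empty sets. This is a metric, and it equals twice the number of misplaced vertices.

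For a symmetric non-negative matrix $X$ indexed by $V$, define

$$\mathrm{cross}(X)=\sum_{u}\sum_{v\notin C(u)}X(u,v),\qquad \mathcal E^{(i)}_X(f)=\frac12\sum_{u,v}X(u,v)\min\{d_i(u),d_i(v)\}\big(f(u)-f(v)\big)^2 .$$

**Definition 3.1 (Ambiguity).** For $\varepsilon=(\varepsilon_1,\dots,\varepsilon_\ell)$, let $\tau(\varepsilon)$ be the maximum of $\mathrm{cross}(X)$ over symmetric non-negative $X$ with row sums at most $1$ such that

$$\mathcal E_X^{(i)}(\mathbf 1_S)\le\varepsilon_i\,\mathrm{vol}_i(S)\qquad\text{for all } i\in[\ell]\text{ and }S\in\mathcal S^{(i)}. \tag{2}$$

On regular graphs, (2) reads $\sum_{u\in S,v\notin S}X(u,v)\le\varepsilon_i|S|$. Thus $\tau$ is the fractional number of vertices that can be swapped between consensus clusters while no cluster of modality $i$ loses more than an $\varepsilon_i$ fraction of its vertices. The function $\tau$ is monotone, and scaling $X$ shows that

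$$\tau(c\,\varepsilon)\le c\,\tau(\varepsilon)\qquad\text{for } c\ge1. \tag{3}$$

## 4 RELATING THE MASTER GRAPH TO THE INPUT LAPLACIANS

In this section we describe a convex set of matrices, defined from the input alone, that contains $H$ and whose members all nearly respect $\mathcal C$.

### 4.1 The Structure Theorem for One Graph

Let $\Pi_i$ project onto the bottom $k_i$ eigenvectors of the random-walk Laplacian of $G^{(i)}$, and let $P_i$ project onto the functions that are constant on each part of $\mathcal S^{(i)}$. Both projections are orthogonal for $\|\cdot\|_i$. We use the following known estimate, whose proof is included in Appendix A.

**Lemma 4.1 (cf. Sinop, 2016).** *In the operator norm induced by $\|\cdot\|_i$, we have $\|\Pi_i-P_i\|^2=\|(I-P_i)\Pi_i\|^2\le 2/\Upsilon_i$.*

### 4.2 The Structure Theorem for Many Graphs

Fix numbers $\varepsilon_i\ge1/\Upsilon_i$ and $\beta_i\in[2/\lambda^{(i)},3/\lambda^{(i)}]$. Call a symmetric doubly stochastic matrix $Q$ *admissible* if

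$$\mathcal E_Q^{(i)}(f)\le4\varepsilon_i\|f\|_i^2+\beta_i\,\mathcal D_i(f)\qquad\text{for all } i\in[\ell]\text{ and } f:V\to\mathbb R. \tag{4}$$

These are $\ell$ linear matrix inequalities in $Q$, and they do not involve the optimal partitions.

**Theorem 1 (Structure Theorem).** *The admissible matrices have two properties:*

1. *The matrix $H$ is admissible.*
2. *Every admissible $Q$ satisfies $\mathrm{cross}(Q)\le7\tau(\varepsilon)$.*

The second part combines the modalities in the best way for the unknown configuration, without choosing weights for them.

*Proof sketch.* The edges of $H$ stay inside the clusters of each modality, so $\mathcal E_H^{(i)}(f)\le\|f-P_if\|_i^2$, which Lemma 4.1 controls. For the second part, we test (4) on cluster indicators and find that $Q/7$ satisfies (2). Appendix A has the full proof.

## 5 AN OPTIMAL MULTI-MODAL CLUSTERING ALGORITHM

In this section we turn Theorem 1 into an algorithm. For statements about running time, all input numbers are rational.

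**Theorem 2 (Main Theorem).** *Given graphs $G^{(1)},\dots,G^{(\ell)}$, the numbers $k_i$, and any numbers $\varepsilon_i\ge1/\Upsilon_i$, Algorithm 1 runs in deterministic polynomial time and returns a partition $\mathcal R$ such that, for every choice of optimal partitions $\mathcal S^{(i)}$,*

$$\mathrm{dist}(\mathcal R,\mathcal C)\le600\,\tau(\varepsilon).$$

To compare this with (1), let $\Delta(s,z)$ be the set of modalities that separate $C_s$ from $C_z$. Let $\kappa_i$ be the ratio of the average to the minimum degree of $G^{(i)}$.

**Corollary 5.1.** *For all weights $\omega_i\ge0$ such that $\sum_{i\in\Delta(s,z)}\omega_i\ge1$ whenever $s\ne z$, the same output satisfies*

$$\mathrm{dist}(\mathcal R,\mathcal C)\le600\,n\sum_{i}\omega_i\kappa_i\varepsilon_i .$$

*Proof.* Every $X$ in Definition 3.1 satisfies

$$\mathrm{cross}(X)\le\sum_i\omega_i\sum_{S\in\mathcal S^{(i)}}\sum_{u\in S,\,v\notin S}X(u,v)\le\sum_i\omega_i\,\frac{\varepsilon_i\,\mathrm{vol}_i(V)}{\min_u d_i(u)}.\qquad\square$$

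Anonymous (2027) uses the structure theorem of Macgregor & Sun (2022) with unweighted indicator vectors, which is its form for regular graphs. We therefore compare the bounds with $\kappa_i=1$ and $\varepsilon_i=1/\Upsilon_i$. The weights $\omega_i=1$ give the bound for intersecting separate clusterings. Weights proportional to $k_i$ give

$$\mathrm{dist}(\mathcal R,\mathcal C)\le 600\cdot\frac{\sum_i k_i/\Upsilon_i}{\min_{s\ne z}\sum_{i\in\Delta(s,z)}k_i}\cdot n. \tag{5}$$

This is (1) without the factor $k/\max_jk_j$ and with a corrected denominator. Section 6 shows that the original denominator is not attainable in general.

The table lists the bounds, divided by $n$ and up to constants, for three configurations. In the last two rows all gaps equal $\Upsilon$.

| Configuration | Bound (1) | Intersecting | Corollary 5.1 |
|---|---|---|---|
| All partitions equal | $\frac1\ell\sum_i1/\Upsilon_i$ | $\sum_i1/\Upsilon_i$ | $\min_i1/\Upsilon_i$ |
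| $\ell$ bisections, $k=2^\ell$ | $2^\ell/\Upsilon$ | $\ell/\Upsilon$ | $\ell/\Upsilon$ |
| $\ell$ bisections, $k=2^{\Omega(\ell)}$, each pair of clusters separated at least $\ell/4$ times | $2^{\Omega(\ell)}/\Upsilon$ | $\ell/\Upsilon$ | $1/\Upsilon$ |

The last configuration arises from a binary linear code of constant rate and relative distance $1/4$. Any set of modalities that determines $\mathcal C$ there has at least $\log_2k=\Omega(\ell)$ members, so discarding modalities does not improve the order of the intersection bound.

### 5.1 Main Algorithm

An admissible matrix need not be close to $H$, since the identity matrix is admissible. We want one whose rows are as widely spread as possible. To find it, we let two candidates compete vertex by vertex.

A *strategy* is an array $q(u,v,h)\ge0$, indexed by $u,v\in V$ and $h\in[n]$, with the following properties:

- The matrix $Q(u,v)=\sum_hq(u,v,h)$ is admissible.
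- With $z_q(u,h)=\sum_vq(u,v,h)$, we have $q(u,v,h)\le z_q(u,h)/h$ for all $u,v,h$.

Thus vertex $u$ claims a cluster of size $h$ with probability $z_q(u,h)$, and it must spread the corresponding mass over at least $h$ vertices. The strategies form a compact convex set $\mathcal K$. Define the payoff

$$M(q,q')=\sum_{u\in V}\sum_{h,h'\in[n]}z_q(u,h)\,z_{q'}(u,h')\,\frac{h-h'}{\max\{h,h'\}} .$$

Below, $Q_u$ is row $u$ of $Q$, and $\mathrm{TV}$ is total variation distance.

> **Algorithm 1: Recovering the consensus partition**
>
> **Require:** graphs $G^{(i)}$ and numbers $k_i,\varepsilon_i$ for $i\in[\ell]$
>
> 1. Compute rational $\beta_i\in[2/\lambda^{(i)},3/\lambda^{(i)}]$.
> 2. Find $q\in\mathcal K$ with $M(q,q')\ge-1/150$ for all $q'\in\mathcal K$. Let $Q$ be its matrix, and set $U=V$.
> 3. While $U\ne\emptyset$:
>    - Choose $p\in U$ maximizing $|\{v\in U:\mathrm{TV}(Q_p,Q_v)\le1/5\}|$.
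>    - Output the cluster $\{v\in U:\mathrm{TV}(Q_p,Q_v)\le2/5\}$ and remove it from $U$.

The analysis rests on three lemmas, proved in Appendix B. The first uses the antisymmetry of $M$.

**Lemma 5.2.** *A strategy as in Step 2 exists and can be found in polynomial time.*

By Theorem 1, the array $q^*(u,v,h)=H(u,v)\,\mathbf 1[h=|C(u)|]$ is a strategy. A vertex can gain against $q^*$ only by sending mass outside its own cluster. A strategy that does not lose to $q^*$ therefore cannot underestimate many cluster sizes.

**Lemma 5.3.** *Every strategy $q$, with matrix $Q$, satisfies*

$$\sum_u\mathrm{TV}(Q_u,H_u)\le2\,\mathrm{cross}(Q)-M(q,q^*).$$

**Lemma 5.4.** *Let $b$ be the number of vertices with $\mathrm{TV}(Q_u,H_u)\ge1/10$. The output of Step 3 satisfies $\mathrm{dist}(\mathcal R,\mathcal C)\le4b$.*

*Proof of Theorem 2.* Write $\tau=\tau(\varepsilon)$. By Theorem 1 and Lemma 5.3, $\sum_u\mathrm{TV}(Q_u,H_u)\le14\tau+1/150$. Hence $b\le140\tau+1/15$. If $b\ge1$, then $14b/15\le b-1/15\le140\tau$. So $b\le150\tau$ in all cases, and Lemma 5.4 gives the error bound. Lemma 5.2 gives the running time. $\square$

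### 5.2 Computing the Values of $\varepsilon_i$

The best choice $\varepsilon_i=1/\Upsilon_i$ is determined by $G^{(i)}$ and $k_i$, so no extra input is needed if running time is ignored. Any $k_i$-way partition gives a valid choice, namely its largest conductance divided by $\lambda^{(i)}$. The next lemma, assembled from known unimodal algorithms, finds a good one. A partition into $k_i$ parts is *almost balanced* if all its sizes lie in $[n/(2k_i),2n/k_i]$.

**Lemma 5.5.** *Let $G^{(i)}$ be regular, let $\mathcal S^{(i)}$ be almost balanced, and let $\Upsilon_i$ exceed a sufficiently large universal constant. In randomized polynomial time one can compute $\varepsilon_i\ge1/\Upsilon_i$ such that, with high probability,*

$$\varepsilon_i=O(\alpha_i/\Upsilon_i),\qquad \alpha_i=\min\Big\{k_i,\ 1/\lambda^{(i)},\ \sqrt{\log n\log k_i}\Big\}.$$

If every modality satisfies these hypotheses, then by (3) the graphs and the numbers $k_i$ alone suffice for error $O(\max_i\alpha_i)\cdot\tau(1/\Upsilon_1,\dots,1/\Upsilon_\ell)$ in polynomial time.

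### 5.3 Practical Considerations

Algorithm 1 chooses the number $r$ of output clusters itself. If $k$ is known, we can return exactly $k$ clusters while at most doubling the error. Let $m=\mathrm{dist}(\mathcal R,\mathcal C)/2$.

- If $r>k$, at least $r-k$ output clusters are matched to empty sets. The $r-k$ smallest ones therefore contain at most $m$ vertices in total, and we merge them into the largest.
- If $r<k$, at least $k-r$ consensus clusters are matched to empty sets. Hence $k-r\le m$, and we split off $k-r$ singletons.

In both cases at most $m$ vertices move.

Step 2 is a convex program in $n^3$ variables, so the algorithm is much slower than spectral clustering. We make no empirical claims.

## 6 A MATCHING LOWER BOUND

We now show that $\tau$ cannot be improved on regular graphs, whatever the configuration.

**Theorem 3.** *Let $\mathcal S^{(1)},\dots,\mathcal S^{(\ell)}$ be any partitions of $V$ into $k_i\ge2$ parts, with common refinement $\mathcal C$, and let $0<\varepsilon_i\le1/4$. Assume that $|C_s|\ge2$ for all $s$, and that $\varepsilon_i|S|\ge16\log_2(2\ell)$ for all $i$ and $S\in\mathcal S^{(i)}$. Then there are weighted graphs $G^{(i)}$ with all degrees $1$, and a permutation $\pi$ of $V$, such that:*

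1. *$1/\varepsilon_i\le\Upsilon_i\le4/\varepsilon_i$ for every $i$.*
2. *Both $\mathcal S^{(i)}$ and $\pi(\mathcal S^{(i)})$ are optimal partitions of $G^{(i)}$.*
3. *$\mathrm{dist}(\mathcal C,\pi(\mathcal C))\ge\tau(\varepsilon)/1600$.*

Both $\mathcal C$ and $\pi(\mathcal C)$ are consensus partitions of the same input. They have the same cluster sizes, intersection pattern and ambiguity. By the triangle inequality, every algorithm has expected error at least $\tau(\varepsilon)/3200$ against one of them, even if it is told all these data and has unlimited time.

*Proof sketch.* We round an optimal $X$ in Definition 3.1 to a set of disjoint swaps, which defines $\pi$. In each modality we attach every affected vertex to its two possible clusters, with weights that make both assignments optimal. Appendix C has the full proof.

**Corollary 6.1.** *As a guarantee for an arbitrary choice of optimal partitions, (1) fails for every algorithm, already for $\ell=2$.*

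*Proof.* Let $V=[m]\times[2]\times[N]$ with $N$ large, and let $\mathcal S^{(1)}$ and $\mathcal S^{(2)}$ partition $V$ by the first and second coordinates. All partitions are exactly balanced, and $k=2m$. Take $\varepsilon_1=\delta/m$ and $\varepsilon_2=\delta$ for a small constant $\delta$.

Let $X$ be $\delta$ times the permutation matrix that flips the second coordinate. It satisfies (2), so $\tau\ge\delta n$. On the graphs of Theorem 3, an error of $\delta n/3200$ is therefore unavoidable. The expression inside (1) is at most $6\delta/(m+2)$, which is a contradiction for large $m$. $\square$

The step responsible is Lemma 5.3 of Anonymous (2027). It bounds the squared distance between two cluster centers from below by a sum over all modalities, but the modalities outside $\Delta(s,z)$ contribute zero to that distance. Restricting the sum produces the denominator in (5).

## 7 CONCLUSIONS

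This paper identifies the optimal error for consensus clusters of regular graphs, up to a universal constant, as the value of a packing linear program. One algorithm attains this value for all configurations, without knowing the number or the sizes of the consensus clusters. Two questions remain. The upper bound holds for arbitrary degrees, but we have proved it tight only for regular graphs. We also have not removed the factor $\max_i\alpha_i$ in polynomial time when no bounds on the gaps are supplied.

# APPENDIX

## A OMITTED DETAILS FOR SECTION 4

We fix a modality and drop its index. Expanding in eigenvectors gives

$$\|(I-\Pi)f\|^2\le\mathcal D(f)/\lambda\qquad\text{for all } f. \tag{6}$$

*Proof of Lemma 4.1.* Let $g=\sum_ja_j\mathbf 1_{S_j}$ lie in the range of $P$. Then

$$\mathcal D(g)=\sum_{j<j'}w(S_j,S_{j'})(a_j-a_{j'})^2\le2\sum_ja_j^2\,w(S_j,V\setminus S_j)\le2\rho\|g\|^2 .$$

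By (6), $\|(I-\Pi)P\|^2\le2/\Upsilon$. Orthogonal projections of equal rank satisfy $\|(I-\Pi)P\|=\|(I-P)\Pi\|=\|\Pi-P\|$, since all three equal the sine of the largest principal angle between their ranges (see Sinop, 2016, Proposition 2.1 and Lemma 2.10). $\square$

*Proof of Theorem 1.* The matrix $H$ is symmetric and doubly stochastic. Given $f$, put $g=f-Pf$ and $\mu(u,v)=\min\{d(u),d(v)\}$. Since $Pf$ is constant on each consensus cluster,

$$\mathcal E_H(f)=\mathcal E_H(g)=\sum_{u,v}H(u,v)\mu(u,v)g(u)^2-\sum_{u,v}H(u,v)\mu(u,v)g(u)g(v).$$

The first sum is at most $\|g\|^2$. The second equals

$$\sum_s\frac1{|C_s|}\int_0^\infty\Big(\sum_{u\in C_s:\ d(u)>t}g(u)\Big)^2dt\ \ge0 .$$

Hence, by Lemma 4.1 and (6),

$$\mathcal E_H(f)\le\|(I-P)f\|^2\le2\|(I-P)\Pi f\|^2+2\|(I-\Pi)f\|^2\le\frac4\Upsilon\|f\|^2+\frac2\lambda\mathcal D(f).$$

This implies (4) and proves the first part.

Now let $Q$ be admissible, and let $S$ be a cluster of the modality. We have $\|\mathbf 1_S\|^2=\mathrm{vol}(S)$ and $\mathcal D(\mathbf 1_S)\le\rho\,\mathrm{vol}(S)$. Thus (4) gives

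$$\mathcal E_Q(\mathbf 1_S)\le(4\varepsilon+3/\Upsilon)\,\mathrm{vol}(S)\le7\varepsilon\,\mathrm{vol}(S).$$

This holds for every modality, so $Q/7$ is feasible in Definition 3.1. $\square$

## B OMITTED DETAILS FOR SECTION 5

### B.1 Proof of Lemma 5.2

The set $\mathcal K$ contains the strategy $q^0$ with $q^0(u,u,1)=1$ and all other entries zero. Put $\Psi(q)=\min_{q'\in\mathcal K}M(q,q')$. Since $M$ is bilinear and $M(q',q')=0$, the minimax theorem gives

$$\max_{q\in\mathcal K}\Psi(q)=\min_{q'\in\mathcal K}\max_{q\in\mathcal K}M(q,q')\ge0 .$$

For the computation we use the ellipsoid method (Grötschel et al., 1988, Theorem 4.3.13). Given a convex body with a membership oracle and known inner and outer balls, it minimizes an approximately evaluable convex function over the body, to any accuracy, in oracle-polynomial time. The returned point may lie slightly outside the body. For a Lipschitz function, a small contraction toward the center of the inner ball restores feasibility at negligible cost.

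Let $\mathcal P\subseteq[0,1]^{n^3}$ be the rational polytope defined by all the conditions on a strategy except (4). Every symmetric doubly stochastic $Q$ satisfies $\mathcal E_Q^{(i)}(f)\le2\|f\|_i^2$, and the matrix of $q^0$ has $\mathcal E^{(i)}_I=0$. Therefore

$$(1-t)q^0+t\mathcal P\subseteq\mathcal K\subseteq\mathcal P\qquad\text{for } t=\min\{1,\varepsilon_1,\dots,\varepsilon_\ell\}.$$

By linear programming we can find the affine hull of $\mathcal P$ and, within it, a ball in $\mathcal K$ whose center and radius have polynomial bit length. Membership in $\mathcal K$ amounts to checking linear constraints and the positive semidefiniteness of $\ell$ rational matrices.

Applied to the linear function $M(q,\cdot)$, the ellipsoid method evaluates $\Psi(q)$ to any accuracy. The function $-\Psi$ is convex and has a Lipschitz constant polynomial in $n$. A second application therefore finds $q\in\mathcal K$ with $\Psi(q)\ge-1/150$. $\square$

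### B.2 Proof of Lemma 5.3

Fix $u$, and write $c=|C(u)|$, $z_h=z_q(u,h)$ and $e_u=\sum_{v\notin C(u)}Q(u,v)$. Note that $\sum_hz_h=1$. Of the mass $z_h$, at most $z_h\min\{1,c/h\}$ lies in $C(u)$. Hence

$$e_u\ge\sum_hz_h(1-c/h)_+ . \tag{7}$$

For $v\in C(u)$, the inequality $z_h\ge h\,q(u,v,h)$ gives

$$Q(u,v)-H(u,v)=\sum_h\Big(q(u,v,h)-\frac{z_h}c\Big)\le\sum_hq(u,v,h)(1-h/c)_+ .$$

Summing positive parts over $v$, we obtain

$$\mathrm{TV}(Q_u,H_u)=\sum_v\big(Q(u,v)-H(u,v)\big)_+\le e_u+\sum_hz_h(1-h/c)_+ .$$

Now $(1-h/c)_+=(1-c/h)_+-\frac{h-c}{\max\{h,c\}}$. Together with (7), this yields

$$\mathrm{TV}(Q_u,H_u)\le2e_u-\sum_hz_h\frac{h-c}{\max\{h,c\}} .$$

The last sum is the contribution of $u$ to $M(q,q^*)$. Summing over $u$ proves the lemma. $\square$

### B.3 Proof of Lemma 5.4

Call $u$ *good* if $\mathrm{TV}(Q_u,H_u)<1/10$, and *bad* otherwise. Let $D_s$ be the set of good vertices in $C_s$. Measure the distance between vertices by $\mathrm{TV}(Q_u,Q_v)$.

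Two good vertices are at distance less than $1/5$ if they lie in the same consensus cluster, and more than $4/5$ otherwise. Every output cluster has diameter at most $4/5$, so it meets at most one set $D_s$.

For each non-empty $D_s$, let $R_s$ be the first output cluster that meets it, and match $R_s$ to $C_s$. These output clusters are distinct. Match all remaining parts to empty sets.

Suppose that $D_s\not\subseteq R_s$. Consider the iteration that outputs $R_s$, with center $p$, and let $J_s\subseteq R_s$ be the set of vertices of $U$ within distance $1/5$ of $p$. At that time $D_s\subseteq U$, and two facts follow.

- The set $J_s$ contains only bad vertices. A good vertex in $J_s$ would belong to $D_s$, and would put all of $D_s$ within distance $2/5$ of $p$.
- We have $|J_s|\ge|D_s|$. Every vertex of $D_s$ was a candidate for $p$, and has all of $D_s$ within distance $1/5$.

The sets $J_s$ are disjoint, so the sets $D_s$ with $D_s\not\subseteq R_s$ have total size at most $b$. Every misplaced vertex is bad or lies in such a set. Hence at most $2b$ vertices are misplaced, and $\mathrm{dist}(\mathcal R,\mathcal C)\le4b$. $\square$

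### B.4 Proof of Lemma 5.5

We drop the index $i$, so that $k$ here is the number of clusters $S_1,\dots,S_k$ of the one graph. Scale all degrees to $1$ and put $\eta=1/\Upsilon=\rho/\lambda$. As is customary, we treat eigenvectors and eigenvalues as exactly computed. We use two known results.

- **Subspace rounding** (Sinop, 2016, Theorem 3.2 and Proposition 2.6). If $\|(I-P)\Pi\|^2=O(\eta)$, a polynomial-time algorithm finds disjoint sets $A_1,\dots,A_k$ with $|A_j\triangle S_j|=O(\sqrt\eta)\,|A_j\cup S_j|$ for all $j$, after relabeling.
- **Min-max multiway cut.** This problem asks for a partition of a weighted graph into $k$ parts, each containing one of $k$ given terminals, that minimizes the largest cut of a part. It has a randomized $O(\sqrt{\log n\log k})$-approximation (Bansal et al., 2014, Theorem 1.4). It also has a $k$-approximation by the isolating cuts of Dahlhaus et al. (1994): delete, for each terminal, a minimum cut separating it from the others. Each such cut costs at most the optimum.

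**An accurate partition.** By Lemma 4.1, subspace rounding gives $|A_j\triangle S_j|\le|S_j|/4$ for all $j$ when $\eta$ is small. As the $A_j$ are disjoint, $P\mathbf 1_{A_j}$ is at least $3/4$ on $S_j$ and at most $1/4$ elsewhere.

Put $B_j=\{u:(\Pi\mathbf 1_{A_j})(u)\ge1/2\}$. On $B_j\triangle S_j$, the function $(\Pi-P)\mathbf 1_{A_j}$ has absolute value at least $1/4$. Lemma 4.1 therefore gives

$$|B_j\triangle S_j|\le32\eta|A_j|\le40\eta|S_j| .$$

Next find the least $\gamma$ for which some partition $T_1,\dots,T_k$ of $V$ satisfies $|T_j\cap B_j|\ge(1-\gamma)|B_j|$ and $|T_j\setminus B_j|\le\gamma|B_j|$ for all $j$. For fixed $\gamma$, this is an integral flow problem that assigns vertices to $2k$ bins. Only the values $\gamma=x/|B_j|$ with $x\in\{0,\dots,n\}$ need to be tried.

The optimal partition is feasible for some $\gamma=O(\eta)$, so $|T_j\triangle S_j|=O(\eta)|S_j|$. Moving a vertex changes a cut by at most $1$, and $\lambda\le2$. Hence

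$$\max_j\Phi(T_j)=O(\rho+\eta)=O(\rho/\lambda).$$

**Reducing the cuts.** Following the idea of Andersen & Lang (2008), add terminals $t_1,\dots,t_k$, and join $t_j$ to each vertex of $T_j$ with weight $\lambda$. For $Y\subseteq V$, the cut of $Y\cup\{t_j\}$ is

$$w(Y,V\setminus Y)+\lambda|Y\triangle T_j| .$$

For $Y=S_j$ this is $O(\rho n/k)$. Let $a=\min\{k,\sqrt{\log n\log k}\}$. The multiway cut algorithms give sets $Y_1,\dots,Y_k$ partitioning $V$, with

$$w(Y_j,V\setminus Y_j)=O(a\rho n/k),\qquad|Y_j\triangle T_j|=O(a\eta n/k).$$

If $a\eta$ is below a small constant, then $|Y_j|\ge n/(4k)$ and $\max_j\Phi(Y_j)=O(a\rho)$. Otherwise $1=O(a\eta)$.

Return the smallest of $1$, $\max_j\Phi(T_j)/\lambda$ and $\max_j\Phi(Y_j)/\lambda$, omitting the last if some $Y_j$ is empty. Each candidate is at least $\eta$, and the smallest is $O(\min\{a,1/\lambda\}\,\eta)$. $\square$

## C OMITTED DETAILS FOR SECTION 6

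### C.1 Choosing the Permutation

We use randomized rounding with alterations (Bansal et al., 2012). Here $\tau=\tau(\varepsilon)$ is computed with all degrees equal to $1$.

**Lemma C.1.** *Under the hypotheses of Theorem 3, there is a permutation $\pi$ such that $|S\setminus\pi(S)|\le\varepsilon_i|S|/16$ for all $i$ and $S\in\mathcal S^{(i)}$, and $\mathrm{dist}(\mathcal C,\pi(\mathcal C))\ge\tau/1600$.*

*Proof.* Let $X$ attain $\tau$. Sample each unordered pair $\{u,v\}$ with $C(u)\ne C(v)$ independently with probability $X(u,v)/1600$. The expected number of sampled pairs is $\tau/3200$.

Give capacity $1$ to each singleton, capacity $\lfloor|C_s|/2\rfloor\ge|C_s|/3$ to each $C_s$, and capacity $\lfloor\varepsilon_i|S|/16\rfloor$ to each $S\in\mathcal S^{(i)}$. A set occurring in several roles is treated separately in each. A pair *crosses* a set if exactly one of its ends lies in the set. Whenever the sampled pairs crossing a set exceed its capacity, delete all of them.

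Condition on $\{u,v\}$ being sampled. It is deleted only if, for some set it crosses, the number $Y$ of other sampled pairs crossing that set reaches the capacity. By Markov's inequality, this has probability at most $1/1600$ for a singleton, and at most $3/1600$ for a consensus cluster.

For $S\in\mathcal S^{(i)}$ with capacity $m$, the hypothesis gives $m\ge1$ and $2^m\ge\ell$. By (2), $\mathbb EY\le\varepsilon_i|S|/1600\le m/50$. By independence,

$$\Pr[Y\ge m]\le\frac{(\mathbb EY)^m}{m!}\le\Big(\frac e{50}\Big)^m\le16^{-m}\le\frac1{8\ell}.$$

The pair crosses two singletons, two consensus clusters, and at most $2\ell$ clusters of the modalities. It is therefore deleted with probability at most $8/1600+1/4<1/2$.

In some outcome, at least $\tau/6400$ pairs survive. They are disjoint, and we let $\pi$ swap the two ends of each. The capacities give the bound on $|S\setminus\pi(S)|$. They also give $|C_s\cap\pi(C_s)|\ge|C_s|/2$, so matching each $C_s$ to $\pi(C_s)$ is optimal. This matching misplaces every swapped vertex, and hence $\mathrm{dist}(\mathcal C,\pi(\mathcal C))\ge4\cdot\tau/6400$. $\square$

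### C.2 A Graph with Two Prescribed Optimal Partitions

**Lemma C.2.** *Let $0<\rho\le1/8$ and $r\ge2$. Let $(S_j)_{j\in[r]}$ and $(S'_j)_{j\in[r]}$ be partitions of $V$ with $|S_j|=|S'_j|\ge64$ and $a_j:=|S_j\setminus S'_j|\le\rho|S_j|/8$. Then there is a weighted graph without loops, with all degrees $1$ and $\lambda_{r+1}\ge3/4$, in which both partitions are optimal and have largest conductance $\rho$.*

*Proof.* Assume that $S_1$ is a smallest part. Define the *cores* $K_j=S_j\cap S'_j$, so that $|K_j|\ge\frac{63}{64}|S_j|$. Let $K=K_2\cup\dots\cup K_r$, and let $Z$ be the set of vertices in no core. Each $u\in Z$ lies in $S_j\cap S'_{j'}$ for some $j\ne j'$, and we call $K_j$ and $K_{j'}$ its *homes*.

**Construction.** We add three kinds of edges.

1. Join each $u\in Z$ to its two homes, with weight spread evenly within each home. If $K_1$ is a home, it receives total weight $(1-\rho)/2$ and the other home receives $(1+\rho)/2$. Otherwise each home receives $1/2$.
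2. Spread total weight $W=\rho|S_1|-a_1\ge0$ evenly over the pairs in $K_1\times K$.
3. Put a uniformly weighted clique on each core, so that all degrees become $1$.

Before the third step, all vertices of $K_j$ have the same degree, which is at most $(2a_j+\rho|S_1|)/|K_j|\le2\rho$. So the third step is possible, and each clique has degree at least $1-2\rho\ge3/4$. Write $\partial T=w(T,V\setminus T)$.

**The eigenvalue.** Let $f$ have mean zero on every core. The clique on $K_j$ contributes at least $\frac34\sum_{u\in K_j}f(u)^2$ to $\mathcal D(f)$. The edges at $u\in Z$ contribute at least $f(u)^2$, by Jensen's inequality on each home. Thus $\mathcal D(f)\ge\frac34\|f\|^2$ on a subspace of codimension $r$, and the Courant–Fischer theorem gives $\lambda_{r+1}\ge3/4$.

**Both partitions have value $\rho$.** We have

$$\partial S_1=W+a_1\frac{1+\rho}2+a_1\frac{1-\rho}2=\rho|S_1| .$$

If $r=2$, then $\partial S_2=\partial S_1\le\rho|S_2|$. If $r\ge3$, then $|K|\ge\frac43|S_1|$, and for $j\ge2$,

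$$\partial S_j\le W\frac{|K_j|}{|K|}+2a_j\le\frac34\rho|S_j|+\frac14\rho|S_j| .$$

The same calculations apply to $(S'_j)$.

**No partition does better.** In any partition into $r$ parts, some part $T$ contains at most half of each of the $r-1$ cores $K_2,\dots,K_r$. It suffices to show that $\psi(T):=\partial T-\rho|T|\ge0$.

Suppose that $T$ splits a core $K_j$ and that the smaller side has $m$ vertices. Move these vertices to the other side, resolving a tie by moving vertices out of $T$. The cut inside the clique falls by at least

$$\frac34\cdot\frac{m(|K_j|-m)}{|K_j|-1}\ge\frac{3m}8 .$$

The rest of the cut rises by at most $2\rho m$, and $-\rho|T|$ rises by at most $\rho m$. Since $3\rho\le3/8$, the move does not increase $\psi$. We may therefore assume that $T=Y$ or $T=K_1\cup Y$ for some $Y\subseteq Z$.

There are no edges inside $Z$. In the first case, $\psi(T)=(1-\rho)|Y|\ge0$. In the second case, each $u\in Y$ changes $\psi$ independently of the others. The change is $\frac{1+\rho}2-\frac{1-\rho}2-\rho=0$ if $K_1$ is a home of $u$, and $1-\rho>0$ otherwise. Hence $\psi(T)\ge\psi(K_1)=\psi(S_1)=0$. $\square$

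### C.3 Proof of Theorem 3

Take $\pi$ from Lemma C.1. Every $S\in\mathcal S^{(i)}$ has $|S|\ge16/\varepsilon_i\ge64$. So Lemma C.2 applies to $\mathcal S^{(i)}$ and $\pi(\mathcal S^{(i)})$ with $r=k_i$ and $\rho=\varepsilon_i/2$, and gives a graph $G^{(i)}$ in which both partitions are optimal. Since $3/4\le\lambda^{(i)}\le2$, its gap lies between $1/\varepsilon_i$ and $4/\varepsilon_i$. The third statement is part of Lemma C.1. $\square$
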